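# An exact small-gain threshold for the Generalized Super-Twisting Observer under feedback interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Super-Twisting Observer (GSTO) is known to converge in finite time for uncertain second-order subsystems whose measured channels are interconnected in cascade. We determine how much feedback between these channels it tolerates. Let the matrix $B$, with zero diagonal, collect the Lipschitz bounds of the couplings, normalized by the positive coefficients $g_i$ of the subsystems. For bounded uncertainties, each subobserver with worst-case overshoot ratio below one is assigned a closed-form number $\kappa_i\ge1$. If the spectral radius of $\operatorname{diag}(\kappa_i)B$ is less than one, the observer converges globally in finite time. If it exceeds one, the observer fails for a plant with a constant coupling matrix, provided the $g_i$ may vary over a wide enough range. The case of equality is left open. For $g_i\equiv1$, the same threshold is exact under arbitrarily small time-varying delays. With a large scaling parameter, overdamped gains handle every $B$ for which the whole class is strongly observable, whereas only cascades are handled by all gains.

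## I. Introduction

In thermal networks, coupled reactors and interconnected production units, the unmeasured state of one subsystem often drives the measured state of another, and the influence usually runs in both directions. When the unmeasured dynamics are also uncertain, discontinuous observers are attractive because they can still estimate the state exactly. For second-order systems, the standard tools are the Super-Twisting Algorithm (STA) [2] and the Generalized Super-Twisting Observer (GSTO) [3].

Tafat, Moreno and Streif [1] attach one GSTO to each subsystem of a network. They obtain finite-time convergence for arbitrary positive gains and a large scaling parameter, assuming that the measured channels form a cascade. Other multivariable results concern observers for Lipschitz systems [4] and controllers with an uncertain input matrix. The latter are designed by Lyapunov methods [5], by passivity [6], or by linear matrix inequalities [7], whose conservatism was recently reduced in [8]. These conditions are sufficient, as are those of [9] for a single STA perturbed in both channels. A necessary and sufficient criterion is known for a single STA perturbed in its second channel [10]. For networks, small-gain theorems give sufficient conditions once subsystem gains are available [11]. Spectral radius conditions are also necessary for linear systems with time-varying uncertain blocks of unlimited memory [12].

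This letter asks how strong the feedback between the measured channels may be for a GSTO *with given gains*. The answer is a closed-form threshold, to our knowledge the first exact one for this class of networks. It comes from a link with numerical linear algebra: a half-oscillation of one subobserver acts as an over-relaxation step, and the time-varying coefficients of the subsystems determine the order of the steps. For identical subobservers, the threshold takes the form of the Chazan–Miranker bound for chaotic relaxation [13].

The proofs use the change of variables of [14], [3], the majorant curves of [2], [10], and a max-type Lyapunov function as in [11]. The planar invariant set below is of the kind found in maximal deviation problems for linear oscillators [15].

Section II states the results. Section III proves convergence below the threshold, and Section IV proves failure above it. Section V gives an example and Section VI concludes.

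## II. Problem statement and main results

Consider $N\ge2$ subsystems

$$
\Sigma_i:\begin{cases}\dot x_{i1}=f_{i1}(y,u,x_2)+g_i(y,u,t)\,x_{i2},\\ \dot x_{i2}=f_{i2}(x,u)+\delta_i,\end{cases}\qquad y=x_1, \tag{1}
$$

where $x_j=(x_{1j},\dots,x_{Nj})^\top$. The input $u$ and the functions $f_{ij}$, $g_i$ are known, the $\delta_i$ are unknown, and $0<g_m\le g_i\le g_M$. Inputs are measurable, solutions are understood in the sense of Filippov [16], and the plant solution is assumed to exist for all $t\ge0$. No triangular structure is imposed on the $f_{i1}$.

The observer is that of [1]:

$$
\begin{aligned}
\dot{\hat x}_{i1}&=-\gamma l_{i1}g_i\phi_{i1}(e_{i1})+f_{i1}(y,u,\hat x_2)+g_i\hat x_{i2},\\
\dot{\hat x}_{i2}&=-\gamma^2l_{i2}g_i\phi_{i2}(e_{i1})+f_{i2}(\hat x,u).
\end{aligned}\tag{2}
$$

Here $e=\hat x-x$, the parameters $\gamma,l_{ij},\mu_{ij}$ are positive, and

$$
\begin{aligned}
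\phi_{i1}(s)&=\mu_{i1}|s|^{1/2}\operatorname{sign}s+\mu_{i2}s,\\
\phi_{i2}(s)&=\tfrac12\mu_{i1}^2\operatorname{sign}s+\tfrac32\mu_{i1}\mu_{i2}|s|^{1/2}\operatorname{sign}s+\mu_{i2}^2s .
\end{aligned}
$$

The error dynamics are perturbed by

$$
\rho_{i1}=f_{i1}(y,u,\hat x_2)-f_{i1}(y,u,x_2),\qquad \rho_{i2}=f_{i2}(\hat x,u)-f_{i2}(x,u)-\delta_i .
$$

**Assumption 1.** There are a nonnegative matrix $B=(b_{ij})$ with zero diagonal and constants $\alpha_i,\beta\ge0$ such that, for all values of the arguments,

$$
|\rho_{i1}|\le g_i\sum_j b_{ij}|e_{j2}|, \tag{3}
$$

$$
|\rho_{i2}|\le g_i\,(\alpha_i+\beta\|e\|). \tag{4}
$$

Since $g_i\ge g_m$, the factor $g_i$ only normalizes the constants. The class studied in [1] corresponds to a strictly lower triangular $B$.

Recall that (1) is strongly observable if $u$, $y$ and their derivatives determine $x$, regardless of $\delta$. We write $\operatorname{spr}$ for the spectral radius.

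**Proposition 1.** *Every plant (1) satisfying (3) is strongly observable if and only if $\operatorname{spr}(B)<1$.*

*Proof.* If two states give the same $y$ and $\dot y$, their difference satisfies $|e_2|\le B|e_2|$ componentwise. For $\operatorname{spr}(B)<1$ this forces $e_2=0$. Otherwise, take $f_{i1}=-g_i(Bx_2)_i/\operatorname{spr}(B)$ and $f_{i2}=\delta_i=0$. If $v$ is a Perron vector of $B$, the equilibria $(0,0)$ and $(0,v)$ have the same output. ∎

The gains enter our results through one number per subsystem. Let

$$
k_i^\pm=l_{i2}\pm\frac{2\alpha_i}{\gamma^2\mu_{i1}^2}
$$

and suppose $k_i^->0$. Define the *overshoot ratio* by $q_i=0$ if $l_{i1}^2\ge4k_i^+$, and otherwise by

$$
q_i=\sqrt{\frac{k_i^+}{k_i^-}}\,\exp\!\Big(-\frac{l_{i1}}2\,(T_i^-+T_i^+)\Big),\qquad
T_i^\pm=\int_0^\infty\frac{d\sigma}{\sigma^2\mp l_{i1}\sigma+k_i^\pm}. \tag{5}
$$

Both integrals are elementary. The gains are called *admissible* if $k_i^->0$ and $q_i<1$ for all $i$, which means that the majorant curve of each isolated subobserver contracts. In that case set

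$$
\kappa_i=\frac{1+q_i}{1-q_i},\qquad K=\operatorname{diag}(\kappa_i).
$$

Any positive gains are admissible for large $\gamma$. As $\gamma\to\infty$, the matrix $K$ tends to $K^\infty=\operatorname{diag}(\kappa_i^\infty)$, where

$$
\kappa_i^\infty=\begin{cases}\coth\dfrac{\pi l_{i1}}{2\sqrt{4l_{i2}-l_{i1}^2}},& l_{i1}^2<4l_{i2},\\[2mm] 1,& l_{i1}^2\ge4l_{i2}.\end{cases}\tag{6}
$$

If all $\alpha_i$ vanish, then $K=K^\infty$ for every $\gamma$.

The following member of the class, in which $g_i=u_i$, turns out to be a worst case:

$$
\dot x_{i1}=u_i\Big(x_{i2}+\sum_{j>i}b_{ij}x_{j2}-\sum_{j<i}b_{ij}x_{j2}\Big),\qquad \dot x_{i2}=\delta_i,\qquad |\delta_i|\le u_i\alpha_i. \tag{7}
$$

We say that the observer *converges* if $e=0$ is globally finite-time stable, uniformly over the inputs and uncertainties. The main result is the following.

**Theorem 1.** *Let Assumption 1 hold with $\beta=0$, and let the gains be admissible.*

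*(i) If $\operatorname{spr}(KB)<1$, the observer converges.*

*(ii) If $\operatorname{spr}(KB)>1$, there are $g_m\in(0,1)$, inputs $u_i(t)\in[g_m,1]$ and uncertainties $\delta_i(t)$ for which the estimation error of plant (7) has a solution with*

$$
e(0)=0,\qquad \liminf_{t\to\infty}\|e(t)\|>0 .
$$

*If all $\alpha_i$ vanish, one can achieve $\|e(t)\|\to\infty$, with $g_m$ independent of $\gamma$.*

The next theorem treats the full perturbation class (4) in the high-gain setting of [1].

**Theorem 2.** *Let Assumption 1 hold. If $\operatorname{spr}(K^\infty B)<1$, there is $\gamma_0$ such that the observer converges for every $\gamma\ge\gamma_0$. If $\operatorname{spr}(K^\infty B)>1$, there is $g_m>0$ such that, for every $\gamma$, plant (7) with $\delta=0$ has an unbounded error solution for some inputs $u_i(t)\in[g_m,1]$. In particular:*

*(a) Gains with $l_{i1}^2\ge4l_{i2}$ give convergence for large $\gamma$ whenever $\operatorname{spr}(B)<1$. By Proposition 1, no observer handles the whole class for any other $B$.*

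*(b) All positive gains give convergence for large $\gamma$, on the whole class and for all ranges $[g_m,g_M]$, if and only if $B$ is strictly triangular after relabeling the subsystems.*

**Remark 1.** It is stated in [1] that the error remains bounded when the cascade requirement is dropped. Theorem 2 shows that this needs an additional condition. Section V gives a strongly observable counterexample.

The failure in Theorem 1(ii) uses the variation of the $g_i$. For $g_i\equiv1$, the same threshold is forced by small delays, or by switching links in a large network.

**Theorem 3.** *Let (4) hold with $\beta=0$, and let the gains be admissible.*

*(a) Let the couplings contain known delays of at most $h>0$, copied by the observer, so that (3) holds with $\max_{[t-h,t]}|e_{j2}|$ in place of $|e_{j2}|$. Initial histories are continuous. If $\operatorname{spr}(KB)<1$, then $e=0$ is stable and every error solution tends to zero exponentially. If $\operatorname{spr}(KB)>1$, take any constants $\tilde b_{ij}=\pm b_{ij}$ and the plant*

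$$
\dot x_{i1}=x_{i2}+\sum_j\tilde b_{ij}\,x_{j2}(t-h_{ij}(t)),\qquad\dot x_{i2}=\delta_i .
$$

*Then there is $c_0>0$ such that arbitrarily small initial error histories lead to $\limsup_{t\to\infty}\|e(t)\|\ge c_0$, for suitable $h_{ij}(t)\in[0,h]$ and $|\delta_i(t)|\le\alpha_i$.*

*(b) Let all subsystems have the same gains and the same $\alpha_i$, so that $\kappa_i=\kappa$. Replace (3) by $|\rho_{i1}|\le g_ib\|e_2\|_\infty$. If $\kappa b<1$, the observer converges for every $N$. If $\kappa b>1$ and $N$ is large enough, some plant*

$$
\dot x_1=(I+H(t))x_2,\qquad\dot x_2=\delta,\qquad\|H(t)\|_\infty\le b,\quad|\delta_i|\le\alpha_i,
$$

*has an error solution that does not tend to zero.*

**Remark 2.** For identical $q_i=q$, the condition $\operatorname{spr}(KB)<1$ reads

$$
1+q<\frac{2}{1+\operatorname{spr}(B)} .
$$

This is the bound of [13] for chaotic over-relaxation with relaxation factor $1+q$.

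## III. Convergence proof using a max-type Lyapunov function

Put $s_i=e_{i1}$, $z_i=e_{i2}/\gamma$, $\xi_i=\phi_{i1}(s_i)$ and $\zeta_i=(\xi_i,z_i)$, and use $\gamma t$ as the new time. The error dynamics become

$$
\dot s_i=g_i(-l_{i1}\xi_i+z_i+w_i),\qquad \dot z_i=g_i(-l_{i2}\phi_{i2}(s_i)+d_i), \tag{8}
$$

with $w_i=\rho_{i1}/(\gamma g_i)$ and $d_i=\rho_{i2}/(\gamma^2g_i)$. Inequality (3) gives $|w_i|\le\sum_jb_{ij}|z_j|$, and (4) gives

$$
|d_i|\le a_i+\varepsilon\|(s,z)\|,\qquad a_i=\alpha_i/\gamma^2,\quad\varepsilon=\beta\max\{\gamma^{-1},\gamma^{-2}\}. \tag{9}
$$

For $s_i\ne0$ we have $\phi_{i2}=\phi_{i1}'\phi_{i1}$ and

$$
\frac{\mu_{i1}^2}2+\mu_{i2}|\xi_i|\le|\phi_{i2}(s_i)|\le\frac{\mu_{i1}^2}2+\frac32\mu_{i2}|\xi_i|,\qquad
|s_i|\le\min\Big\{\frac{\xi_i^2}{\mu_{i1}^2},\frac{|\xi_i|}{\mu_{i2}}\Big\}. \tag{10}
$$

Hence, whenever $s_i\neq0$ and $|d_i|\le a_i$,

$$
\dot\zeta_i=g_i\phi_{i1}'(s_i)\,F_i(\zeta_i,k,w_i),\qquad
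F_i(\zeta,k,w)=\begin{bmatrix}-l_{i1}\xi+z+w\\-k\xi\end{bmatrix}, \tag{11}
$$

where $k=l_{i2}-d_i/\phi_{i2}(s_i)\in[k_i^-,k_i^+]$.

When only one subsystem is involved, we drop its index and write $l=l_{i1}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A. The majorant curve

**Lemma 1.** *Let $k^->0$. There is a continuous, strictly concave function $\chi$ on $[-q,1]$ that vanishes at the endpoints, is $C^1$ in the interior, and satisfies there*

$$
\max_{k\in[k^-,k^+]}k\,\chi(z)\chi'(z)=l\chi(z)-z. \tag{12}
$$

*Proof.* Solve $\dot\xi=-l\xi+z$, $\dot z=-k\xi$ from $(0,1)$, with $k=k^-$ until $\dot\xi=0$ and $k=k^+$ afterwards. While $\xi>0$, the variable $z$ decreases, and $\sigma=\dot\xi/\xi$ obeys

$$
\dot\sigma=-(\sigma^2+l\sigma+k).
$$

Thus $\sigma$ decreases from $+\infty$ to $0$ in time $T^-$.

If $l^2\ge4k^+$, then $\sigma$ continues to decrease towards a negative root of $\sigma^2+l\sigma+k^+$. Therefore $(\xi,z)\to(0,0)=(0,-q)$.

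If $l^2<4k^+$, then $\sigma$ reaches $-\infty$ after a further time $T^+$. At that moment $\xi=0$ and $z=\dot\xi<0$. The quantity $E=\dot\xi^2+l\xi\dot\xi+k\xi^2$ starts at $1$, satisfies $\dot E=-lE$, and is multiplied by $k^+/k^-$ at the switch. Its final value is $q^2$ by (5), so the final point is again $(0,-q)$.

In both cases the orbit is a graph $\xi=\chi(z)$. Its slope $\chi'=-\sigma/k$ is continuous and strictly decreasing in $z$. The differential equations give $k\chi\chi'=l\chi-z$, with $k=k^-$ where $\chi'<0$ and $k=k^+$ where $\chi'>0$. This is (12). ∎

For $v,\omega>0$ define

$$
\psi_{v,\omega}(z)=(v+\omega)\,\chi\Big(\frac{z+\omega}{v+\omega}\Big),\qquad -qv-(1+q)\omega\le z\le v. \tag{13}
$$

This is the majorant curve issued from $(0,v)$ under the constant input $w=\omega$. Write $\psi=\psi_{v,\omega}$, and let $k_*=k^-$ where $\psi'<0$ and $k_*=k^+$ elsewhere. By (12), $k_*\psi\psi'=l\psi-z-\omega$. Consequently, at interior points of the curve $\xi=\psi(z)$,

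$$
\begin{bmatrix}1&-\psi'\end{bmatrix}F(\zeta,k,w)=w-\omega+(k-k_*)\psi\psi'\le w-\omega \tag{14}
$$

for all $k\in[k^-,k^+]$.

### B. A norm for each subsystem

**Lemma 2.** *Let $k^->0$, $q<1$ and $\bar\kappa>\kappa$. There are a norm $\nu$ on $\mathbb R^2$ and $c>0$ such that*

$$
|z|\le\bar\kappa\,\nu(\xi,z),\qquad\nu(0,1)<1, \tag{15}
$$

*and*

$$
p^\top F(\zeta,k,w)\le-c\,\nu(\zeta) \tag{16}
$$

*for all $\zeta\ne0$, all subgradients $p\in\partial\nu(\zeta)$, all $k\in[k^-,k^+]$ and all $|w|\le\nu(\zeta)$.*

*Proof.* Since $q\kappa+1+q=\kappa$, the function $\psi=\psi_{\kappa,1}$ has domain $[-\kappa,\kappa]$. The set

$$
\mathcal C=\{(\xi,z):\ |z|\le\kappa,\ -\psi(-z)\le\xi\le\psi(z)\}
$$

is therefore a compact, convex and symmetric neighborhood of the origin.

Fix $\theta\in(\kappa/\bar\kappa,1)$. Let $\zeta\in\partial\mathcal C$, let $n$ be an outer unit normal at $\zeta$, and let $k\in[k^-,k^+]$ and $|w|\le\theta$. Then

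$$
n^\top F(\zeta,k,w)\le-(1-\theta)|n_1|. \tag{17}
$$

On the two open arcs, this follows from (14) and symmetry. At $\pm(0,\kappa)$, every outer normal is a nonnegative combination of the limiting normals of the two arcs, so (17) holds there too. In particular, $n^\top F$ can vanish only for $(\zeta,n)=\pm((0,\kappa),(0,1))$.

A small shear $S(\xi,z)=(\xi,z+\eta\xi)$ removes this degeneracy. Indeed,

$$
n^\top S^{-1}F(S\zeta,k,w)=n^\top F(\zeta,k,w)+\eta\big(n_1\xi-n_2(-l\xi+z+w)\big)+O(\eta^2).
$$

At the two degenerate pairs, the coefficient of $\eta$ is at most $\theta-\kappa<0$. The quadruples $(\zeta,n,k,w)$ form a compact set, so the left-hand side is uniformly negative for small $\eta>0$. Thus $F$ points strictly inwards on the boundary of $S\mathcal C$ for $|w|\le\theta$.

Let $\nu$ be the norm that equals $\theta$ on this boundary. Homogeneity in $(\zeta,w)$ gives (16). Moreover, $\nu(0,1)=\theta/\kappa<1$ and $|z|\le(\kappa+O(\eta))\,\nu/\theta$, which gives (15) for small $\eta$. ∎

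### C. The network

Given such norms $\nu_i$ and weights $v_i>0$, consider the Lyapunov function candidate

$$
V=\max_i\frac{\nu_i(\zeta_i)}{v_i}.
$$

It is continuous, positive definite and radially unbounded in $(s,z)$. It need not be Lipschitz where some $s_i$ vanishes, so its decrease requires some care.

**Lemma 3.** *There are $c,\varepsilon_0>0$ with the following property. Consider a solution of (8), (9), with $\varepsilon\le\varepsilon_0$ and arbitrary measurable $w_i$. Suppose that, on an open interval, $V>0$ and $|w_i|\le v_iV$ for all $i$. Then $\ln(1+V(t))+cg_mt$ is nonincreasing on that interval. This also holds for a single subsystem.*

*Proof.* Call a time exceptional if $s_i=0$ for some index $i$ attaining the maximum. At such a time $v_iV=\nu_i(0,z_i)<|z_i|$ by (15). By continuity and (8), $\dot s_i$ has a fixed sign and is bounded away from zero almost everywhere nearby. The time is thus an isolated zero of $s_i$. Hence there are at most countably many exceptional times.

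Near any other time, only indices with $s_i\ne0$ can attain the maximum, so $V$ is Lipschitz in $t$. At almost every such time, choose a maximizing index $i$ and $p\in\partial\nu_i(\zeta_i)$. The nonnegative function $V-p^\top\zeta_i/v_i$ vanishes at that time, so $\dot V=p^\top\dot\zeta_i/v_i$.

Split $d_i$ into a part bounded by $a_i$ and a remainder bounded by $\varepsilon\|(s,z)\|\le C\varepsilon V$. Since $|w_i|\le\nu_i(\zeta_i)$, relations (11) and (16) give

$$
\dot V\le g_i\big(-c\,\phi_{i1}'(s_i)V+C\varepsilon V\big).
$$

By (10), $\phi_{i1}'\ge\mu_{i1}^2/(2|\xi_i|)+\mu_{i2}$. Together with $|\xi_i|\le CV$, this yields $\phi_{i1}'V\ge c(1+V)$. For small $\varepsilon_0$ we obtain

$$
\dot V\le-cg_m(1+V).
$$

The continuous function $\ln(1+V)+cg_mt$ therefore has a nonpositive upper right Dini derivative outside a countable set. Such a function is nonincreasing. ∎

*Proof of Theorem 1(i).* Choose $\bar\kappa_i>\kappa_i$ so that $\bar K=\operatorname{diag}(\bar\kappa_i)$ satisfies $\operatorname{spr}(B\bar K)=\operatorname{spr}(\bar KB)<1$. Take the norms of Lemma 2 and the weights $v=(I-B\bar K)^{-1}\mathbf 1$. Then $v>0$ and $B\bar Kv\le\vartheta v$ for some $\vartheta\in(0,1)$. By (15),

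$$
|w_i|\le\sum_jb_{ij}\bar\kappa_jv_jV\le\vartheta v_iV. \tag{18}
$$

Lemma 3 applies wherever $V>0$. Hence $V$ is nonincreasing and vanishes from the normalized time $\ln(1+V(0))/(cg_m)$ onwards. ∎

*Proof of convergence in Theorem 2.* Choose $\gamma_1\ge1$ for which the gains are admissible and $\operatorname{spr}(KB)<1$. Fix the corresponding norms, weights and $\varepsilon_0$. For $\gamma\ge\gamma_0=\max\{\gamma_1,\beta/\varepsilon_0\}$, inequality (9) holds with $a_i=\alpha_i/\gamma_1^2$ and $\varepsilon\le\varepsilon_0$. The preceding proof then applies unchanged. ∎

*Proof of convergence in Theorem 3.* In case (a), let $\bar V(t)=\max_{[t-\gamma h,t]}V$. As in (18), $|w_i|\le\vartheta v_i\bar V$. Lemma 3 applies wherever $V>\vartheta\bar V$, so $\bar V$ is nonincreasing.

After any time $t_0$, the lemma therefore applies wherever $V>\vartheta\bar V(t_0)$. Since $(1+m)/(1+\vartheta m)\le1/\vartheta$ for $m\ge0$, we obtain

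$$
\bar V\Big(t_0+\gamma h+\frac{\ln(1/\vartheta)}{cg_m}\Big)\le\vartheta\bar V(t_0).
$$

This proves stability and exponential decay.

In case (b), choose $\bar\kappa>\kappa$ with $\bar\kappa b<1$, and take $v_i=1$. Then $|w_i|\le b\|z\|_\infty\le V$, and Lemma 3 applies wherever $V>0$. ∎

## IV. Sharpness of the threshold

Throughout this section $\varepsilon=0$, the gains are admissible, and the $\nu_i$ are any norms given by Lemma 2.

### A. One swing

The next lemma shows that a subobserver can be driven almost to the end of the majorant curve (13), with estimates that are uniform in the amplitude $r$.

**Lemma 4.** *Consider one subsystem of (8) with $g=1$. Let $v,\omega,M>0$ and*

$$
0<v'<qv+(1+q)\omega .
$$

*There are $\tau>0$, $M'\in[M/2,M)$ and $r_0\in(0,\infty]$, with $r_0=\infty$ if $a=0$, such that the following holds for $0<r<r_0$. Suppose that*

$$
z(0)\ge rv,\qquad\nu(\zeta(0))\le Mr,
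$$

*and that $w$ is continuous with $r\omega\le w\le Mr/2$ until $z$ reaches $-rv'$. Let $d=a$ until $z$ reaches a suitable prescribed level, and $d=-a$ afterwards. Then $z$ reaches $-rv'$ after a time between $cr/(1+r)$ and $\tau r/(1+r)$. Up to that time $\nu\le Mr$, and at that time $\nu\le M'r$.*

*Proof.* All constants below are independent of $r$.

*Bounds.* By Lemma 3, $\nu$ decreases at a rate of at least $c(1+r)$ while $\nu>Mr/2$. Hence $\nu\le Mr$, and (10) gives

$$
|\xi|,|z|\le Cr,\qquad|s|\le\frac{Cr^2}{1+r},\qquad|\dot z|\le C(1+r). \tag{19}
$$

*A barrier.* Choose $v_0\in(0,v)$ and $\omega_0\in(0,\omega)$ with $v'<qv_0+(1+q)\omega_0$. Let $\psi=\psi_{rv_0,r\omega_0}$, and switch $d$ when $z$ reaches the maximizer of $\psi$.

Since $k^->0$, the variable $z$ increases while $s<0$ and decreases while $s>0$. Also, $\dot s\ge r\omega$ when $s\le0$ and $z\ge0$. Thus $s$ becomes positive before $z$ can fall below $rv$, and it stays positive while $z\ge0$. In particular, $\xi>0=\psi(z)$ when $z=rv_0$.

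For $s>0$ and $-rv'\le z<rv_0$, relations (10) and (19) show that the coefficient in (11) satisfies $|k-k_*|\le Car$. Moreover, $|\psi\psi'|\le Cr$ by (12). At a contact with the curve $\xi=\psi(z)$, the identity in (14) would give

$$
\frac{d}{dt}\big(\xi-\psi(z)\big)\ge\phi_1'(s)\big(r(\omega-\omega_0)-Car^2\big)>0,
$$

provided $r<r_0$. No restriction on $r$ is needed if $a=0$. A first contact is therefore impossible, and $\xi>\psi(z)\ge cr$ while $-rv'\le z\le0$.

*Duration.* While $z\ge0$, we have $\dot s\ge r\omega/2$ whenever $\xi\le r\omega/(2l)$. Combining this with (19) and the barrier, we find that $\xi\ge cr$ from time $Cr/(1+r)$ until the target is reached. During that period, (10) gives $\dot z\le-k^-\phi_2(s)\le-c(1+r)$. Since $|z|\le Cr$, the upper bound on the duration follows.

The lower bound follows from the last inequality in (19). Together with the decay rate of $\nu$, it gives the final estimate $\nu\le\max\{Mr/2,\,Mr-cr\}$. ∎

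We call this motion a *swing*. Since (8) is odd, the lemma also holds with all signs reversed.

### B. Choice of constants

Suppose $\varrho=\operatorname{spr}(KB)>1$, and take $v\ge0$, $v\ne0$, with $KBv=\varrho v$. If $v_i=0$, then $b_{ij}=0$ whenever $v_j>0$. Such subsystems can be left at zero error and ignored, so we assume $v>0$. At least two subsystems remain, because $b_{ii}=0$.

Put $\omega_i=(Bv)_i>0$. Then

$$
q_iv_i+(1+q_i)\omega_i=\big(q_i+(1-q_i)\varrho\big)v_i>v_i .
$$

Choose $\lambda>1$ and $M$ such that, for all $i$,

$$
\lambda^3v_i<q_iv_i+(1+q_i)\omega_i,\qquad M\ge2\lambda^4\omega_i,\qquad M\ge2\nu_i(0,\lambda v_i).
$$

Apply Lemma 4 to each subsystem, with data $v_i,\omega_i,M$ and both targets $v'=\lambda^2v_i$ and $v'=\lambda^3v_i$. Take common constants $\tau$, $M'$ and $r_0$.

### C. Proofs of failure

*Proof of Theorem 1(ii).* For plant (7),

$$
w_i=\sum_{j>i}b_{ij}z_j-\sum_{j<i}b_{ij}z_j. \tag{20}
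$$

Say that the error is *at level $r$* if all $z_i$ have the same sign and

$$
\lambda rv_i\le|z_i|\le\lambda^3rv_i,\qquad\nu_i(\zeta_i)\le\tfrac12(M+M')r .
$$

Start at a level $r<r_0$, say with positive signs, and fix $m\in\{2,3\}$. We perform a *sweep* in which subsystems $1,\dots,N$ are active in turn. The active subsystem has $g_i=1$ and swings to $z_i=-\lambda^mrv_i$. The others are idle, with $g_j=g_m$ and $d_j=0$.

As long as all $\nu_j\le Mr$, an idle subsystem satisfies $|\dot s_j|\le Cg_mr$ and $|\dot z_j|\le Cg_m(1+r)$. Over an idle period of length at most $N\tau r/(1+r)$, its increments therefore obey

$$
|\Delta z_j|\le Cg_mr,\qquad
|\Delta\xi_j|\le\mu_{j1}\sqrt{2|\Delta s_j|}+\mu_{j2}|\Delta s_j|\le C\sqrt{g_m}\,r .
$$

Fix $g_m$, independently of $r$, so small that these bounds imply

$$
|\Delta z_j|<(\lambda-1)rv_j,\qquad|\Delta\nu_j|<\tfrac12(M-M')r. \tag{21}
$$

We claim that (21) holds on every idle period of the sweep. Up to a first violation, all idle subsystems satisfy $\nu_j\le Mr$ and $rv_j\le|z_j|\le\lambda^4rv_j$. Those that have already swung have $z_j<0$, and the others have $z_j>0$. By (20), the active subsystem receives

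$$
r\omega_i\le w_i\le\lambda^4r\omega_i\le Mr/2 .
$$

The estimates of Lemma 4 therefore hold up to that moment. All norms are at most $Mr$, and the elapsed time is at most $N\tau r/(1+r)$. The choice of $g_m$ then excludes the violation.

The sweep thus ends with all signs reversed and with

$$
\lambda^{m-1}rv_i\le|z_i|\le\lambda^{m+1}rv_i,\qquad\nu_i\le\tfrac12(M+M')r .
$$

The new level is $r$ if $m=2$, and $\lambda r$ if $m=3$. Throughout the sweep $\|z\|\ge r\min_jv_j$, because some subsystem is always idle.

Fix $r_*\in(0,r_0)$. Start from $s=0$, $z=\lambda rv$ with $r=\lambda^{-n}r_*$. Use $m=3$ until level $r_*$ is reached, and $m=2$ thereafter. If all $\alpha_i$ vanish, use $m=3$ forever. By the lower bound on the duration of a swing, this defines a solution for all $t\ge0$. Summing a geometric series shows that each level $R$ that occurs is reached by time $N\tau R/(\lambda-1)$, independently of $n$.

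These trajectories solve the differential inclusion obtained from (8), (20) by allowing $g_i\in[g_m,1]$ and $|d_i|\le a_i$. Its right-hand side is upper semicontinuous, has compact convex values and grows at most linearly. For such inclusions, solutions with convergent initial states have a subsequence that converges locally uniformly to a solution [16].

Letting $n\to\infty$ gives a solution that starts at zero and inherits the lower bounds on $\|z\|$. Measurable selection provides the corresponding $u_i=g_i$ and $\delta_i=-\gamma^2g_id_i$. If all $\alpha_i$ vanish, the normalized system does not involve $\gamma$, so neither does $g_m$. ∎

*Completion of the proof of Theorem 2.* The divergence statement is Theorem 1(ii) with $\alpha_i=0$, and (a) follows from (6).

For (b), a nonnegative matrix has spectral radius zero exactly when it is strictly triangular after relabeling. In that case $\operatorname{spr}(K^\infty B)=0$ for all gains. If $\operatorname{spr}(B)>0$, identical gains with fixed $l_{i2}$ and small $l_{i1}$ give $\operatorname{spr}(K^\infty B)>1$, by (6). ∎

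*Proof of failure in Theorem 3(a).* Now $g_i\equiv1$, and the delay bound in normalized time is $\gamma h$. Use the constants of Section IV-B, and fix $r_*\in(0,r_0)$ with $7\tau r_*\le\gamma h$.

Each subsystem performs consecutive swings of alternating sign, organized in stages. At the start of a stage of amplitude $r\le r_*$, we require that each $z_j$ has taken both values $\pm rv_j$ during the preceding $3\tau r$ time units. By pointing the delays at those instants, we can hold

$$
w_i=\sum_j\tilde b_{ij}z_j(t-h_{ij}(t))
$$

at either value $\pm r\omega_i$, whatever the signs of the $\tilde b_{ij}$. Every swing begun during the stage uses this input, with the sign of its initial $z_i$, and ends at $|z_i|=\lambda^2rv_i$.

The stage ends when every subsystem has completed two such swings. Allowing for one unfinished swing from the previous stage, this takes at most $3\tau r$. A swing begun in the stage ends at most $\tau r$ after the stage does. Hence no delay exceeds $7\tau r\le\gamma h$.

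During the stage, each $z_j$ takes all values between $-\lambda^2rv_j$ and $\lambda^2rv_j$. Each of its swings ends with $|z_j|\ge\lambda rv_j$ and $\nu_j\le Mr$. The next stage may therefore have amplitude $r$ or $\lambda r$.

Start with $r=\lambda^{-n}r_*$ and a continuous history satisfying

$$
s=0,\qquad|z_j|\le rv_j,\qquad z_j(-\tau r)=-rv_j,\qquad z_j(0)=rv_j .
$$

Increase the amplitude to $r_*$ and keep it there. The history tends to zero as $n\to\infty$, while $\limsup_{t\to\infty}|z_j(t)|\ge r_*v_j$ for every $n$. ∎

*Proof of failure in Theorem 3(b).* Choose $\omega\in(1/\kappa,b)$, so that $1<q+(1+q)\omega$. Apply Lemma 4 repeatedly, starting from $(s,z)=(0,r)$, with $v=v'=1$, $M=\max\{1,2\omega\}$ and a fixed $r<r_0$. This gives a solution of one subsystem, with $|w|=r\omega$, that swings between $z=r$ and $z=-r$ forever. Its component $z$ is Lipschitz by (19), and $|z|=r$ at least once in every interval of length $\tau r$.

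Let subsystem $j$ follow this solution advanced by $j\tau r/N$. Since $\omega/b<1$, for large $N$ we have $\max_j|z_j(t)|\ge r\omega/b$ at all times. Let $j(t)$ be the first maximizing index. Give row $i$ of $H(t)$ the single nonzero entry $w_i(t)/z_{j(t)}(t)$, in column $j(t)$. Then $\|H(t)\|_\infty\le b$ and $w=H(t)z$. The shifted trajectories thus form an error solution that does not tend to zero. ∎

## V. Numerical example

Consider identical subobservers with $l_{i2}=3$. By Theorem 2, the coupling strength $\operatorname{spr}(B)$ tolerated for large $\gamma$ has the threshold $1/\kappa^\infty$. Evaluating (6) gives the following values, which do not depend on the $\mu_{ij}$.

| $l_{i1}$ | 0.5 | 1.1 | 2 | 3 | $\ge2\sqrt3$ |
|---|---|---|---|---|---|
| $1/\kappa^\infty$ | 0.225 | 0.482 | 0.804 | 0.991 | 1 |

For instance, the plant

$$
\dot x_{11}=u_1\big(x_{12}+\tfrac12x_{22}\big),\qquad
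\dot x_{21}=u_2\big(x_{22}-\tfrac12x_{12}\big),\qquad\dot x_{i2}=\delta_i
$$

has $\operatorname{spr}(B)=1/2$ and is strongly observable. With the gain values $1.1$ and $3$ used in the simulations of [1], we find $\operatorname{spr}(K^\infty B)\approx1.037$. For every $\gamma$, some positive inputs, bounded and bounded away from zero, then make the error diverge even with $\delta=0$. Raising $l_{i1}$ to $2$ gives $\operatorname{spr}(K^\infty B)\approx0.622$, which restores exact estimation under bounded uncertainties for large $\gamma$.

For $\beta=0$, Theorem 1 also yields an explicit tuning rule:

$$
\gamma^2\mu_{i1}^2l_{i2}>2\alpha_i,\qquad l_{i1}^2\ge8l_{i2}.
$$

These inequalities imply $k_i^->0$ and $q_i=0$. They involve only data of subsystem $i$, and they guarantee convergence for every network with $\operatorname{spr}(B)<1$.

## VI. Conclusion

The feedback that a GSTO network tolerates in its measured channels is determined by the overshoot ratios of its subobservers, through the threshold $\operatorname{spr}(KB)=1$. Increasing $\gamma$ suppresses the uncertainties but leaves the nominal overshoot unchanged. Overdamped gains remove that overshoot and extend finite-time convergence from cascades to the whole range $\operatorname{spr}(B)<1$, in which the class is strongly observable.

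The threshold is exact for the worst case over time-varying coefficients $g_i$, over arbitrarily small delays, and over large switching networks of identical subobservers. Two questions remain open. One is the boundary case $\operatorname{spr}(KB)=1$. The other is the exact threshold for a fixed, delay-free network with constant $g_i$ and underdamped gains, where our condition is only shown to be sufficient.
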